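# Variability Sets the Worst-Case Cost of Predicting Substitutable Admissions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Garg, and Dean showed that a ranking model reproduces a capacity-constrained admissions process exactly only when the process has instability one and variability one. We determine how much can still be predicted when variability is larger. Consider a 1-unstable (equivalently, substitutable) process that fills $q$ seats and has variability at most $m$. We prove that it contains a *hidden queue*: one fixed ranking whose top $\lceil q/m\rceil$ applicants are admitted from every pool. This guarantee is optimal for rankings, and we construct processes on which far larger models, of any form, do little better. For fixed $2\le m\le q$ and $1<\beta\le q$, and a sufficiently large universe of $N$ possible applicants, the best models with $N^\beta$ bits identify $q/m+(1-1/m)\beta$ of the admitted applicants in the worst case, up to an additive error of two. Substitutability cannot be dropped. With instability two and variability one, identifying even one admit on every pool can require $2^N/\mathrm{poly}(N)$ bits for fixed $q$.

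## 1 Introduction

When seats are limited, each admissions decision depends on who else applies. Dong, Garg, and Dean (2026) measure this dependence in two ways. *Instability* bounds the number of decisions that one arrival can reverse. *Variability* bounds the number of different admits who are at risk from one arrival. They prove that a ranking of applicants represents a process exactly if and only if both quantities equal one. They also prove that a process built from $m$ queues has variability at most $m$.

These results leave open what happens above variability one, which is where three of their four New York City program types lie. A ranking might still get a large share of the admitted class right. A richer model, such as a combination of several rankings, might get all of it right. We settle both questions in the worst case over processes and pools. Our contributions are as follows.

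**(1)** We show that every 1-unstable process that fills $q$ seats and has variability at most $m$ contains a hidden queue with $\lceil q/m\rceil$ seats, and that no ranking model has a better guarantee (§4.1).

**(2)** We prove a lower bound for arbitrary models. For fixed $q/m<r<q$ and $N$ possible applicants, identifying more than $r$ admits requires $\Omega(N^\alpha)$ bits, where $\alpha=(mr-q)/(m-1)$, while $O(N^{\alpha+2}\log N)$ bits suffice. It follows that variability two does not imply that a process is even close to a composition of queues (§4.2).

**(3)** We construct processes with instability two and variability one for which naming a single admit is nearly as costly as storing every decision (§4.3).

We discuss earlier work in §2 and fix notation in §3. We return to the New York City programs in §5 and conclude in §6.

## 2 Related Work

**Predicting Admissions.** The closest work is Dong, Garg, and Dean (2026), whose definitions we use. Their theory concerns exact representation. The case $m=1$ of our Theorem 1 is their result that a 1-unstable, 1-variable process is a queue. To our knowledge, no published work bounds, in terms of variability, how well a model can approximate a process on every pool.

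**Formal Models of Choice.** Chambers and Yenmez (2018) characterize single-queue rules, and Kominers and Sönmez (2016) study rules with a separate priority order for each seat. Doğan, Doğan, and Yıldız (2021) determine how many orders are needed to write a capacity-filling substitutable rule as a union of maximizers. Echenique (2007) shows that there are doubly exponentially many substitutable rules, and Faenza and Zhang (2020) extend this to size-monotone ones. These results concern exact descriptions and are not parameterized by variability.

**Learning Set Functions.** Kalai (2003) studies the learnability of choice functions. Balcan and Harvey (2018) show that matroid rank functions have no concise approximation, using matroids defined by many overlapping quotas. The matroids in §A.4 are theirs. Choosing greedily from a matroid is a standard source of substitutable rules (see Yokoi 2019). Our additions are the variability bound for a seat-filling version of this rule and a choice of parameters that matches our upper bound.

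**Combinatorial Tools.** The hard pools come from the alteration argument of Brown, Erdős, and Sós (1973); see also Shangguan and Tamo (2020). The hidden queue comes from a discrete analogue of the Poincaré–Miranda theorem. The first step of its proof is the cubical Sperner lemma of Kuhn (1960).

## 3 Model and Setting

### 3.1 Machine Learning

Let $\mathcal X$ be a universe of $N$ possible applicants. A *pool* is a subset $X\subseteq\mathcal X$. We write $X+x$ and $X-x$ for adding and removing one applicant, and $[n]=\{1,\dots,n\}$. The "top $k$" of a set with fewer than $k$ members is the whole set.

A *predictor* $f$ maps each pool $X$ to a set $f(X)\subseteq X$ of at most $q$ applicants. Its *hits* on $X$ are the members of $f(X)$ who are in fact admitted. A *ranking model* returns the top $q$ of $X$ under a fixed total order. A general predictor may depend on the whole pool in any way.

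A hypothesis class $\mathcal F$ has *size* $\log_2|\mathcal F|$ bits. We put no limit on computation, so our lower bounds apply to every architecture whose parameters fit in the stated number of bits.

### 3.2 Choice Functions

A choice function $\mathcal C$ admits $\mathcal C(X)\subseteq X$ and rejects $R(X)=X\setminus\mathcal C(X)$. It is:

- *$q$-acceptant* if $|\mathcal C(X)|=\min\{q,|X|\}$ for every $X$;
- *$d$-unstable* if adding one applicant changes at most $d$ existing decisions;
- *substitutable* if $X\subseteq X'$ implies $R(X)\subseteq R(X')$.

A $q$-acceptant function is 1-unstable if and only if it is substitutable (Dong, Garg, and Dean 2026, Theorem 1). For such a function, one arrival adds at most one member to the rejected set, because $|R(X)|=\max\{0,|X|-q\}$.

**Definition 1 (Variability).** The *borderline* and *waitlisted* sets of a pool are
$$V(X)=\bigcup_{x\in\mathcal X}\mathcal C(X)\setminus\mathcal C(X+x),\qquad A(X)=\bigcup_{x\in X}\mathcal C(X-x)\setminus\mathcal C(X).$$
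A $q$-acceptant, 1-unstable function has variability $\max_X|V(X)|$. For other functions, variability is $\max_X\max\{|V(X)|,|A(X)|\}$.

For $1\le m\le q$, let $\mathcal S(q,m)$ be the set of $q$-acceptant, 1-unstable functions with variability at most $m$.

A *queue* admits the top applicants under a total order, up to its capacity. A *sequential composition* runs several queues in turn, each on the applicants not yet admitted. A composition of $m$ queues with total capacity $q$ lies in $\mathcal S(q,m)$ (Dong, Garg, and Dean 2026, Theorem 2 and its appendix).

**Definition 2 (Recovery).** For $s\le q$, a class $\mathcal F$ *recovers $s$ admits* on $\mathcal S(q,m)$ if, for every $\mathcal C\in\mathcal S(q,m)$, some $f\in\mathcal F$ has at least $\min\{s,|X|\}$ hits on every pool $X$.

## 4 Theoretical Analysis

We first treat rankings, then larger models, and then higher instability. Proofs are in §A.

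### 4.1 Hidden Queues

**Theorem 1 (Hidden Queue).**

1. For every $\mathcal C\in\mathcal S(q,m)$ there is a total order on $\mathcal X$ under which the top $\lceil q/m\rceil$ of every pool are admitted.
2. If $N\ge 2mq$, there is a $\mathcal C\in\mathcal S(q,m)$ for which every ranking model has at most $\lceil q/m\rceil$ hits on some pool of size $mq$.

For a composition of $m$ queues, the first part is immediate: take the order of the largest queue. The theorem assumes no such structure, and Corollary 2 shows that there may be none.

The difficulty is that variability limits the effect of only one arrival. Different sequences of $k$ arrivals lead to different pools, each with its own borderline set. The following lemma controls them all at once.

**Lemma 1 (Covering).** Let $\mathcal C\in\mathcal S(q,m)$ and $Y\subseteq Z\subseteq\mathcal X$. Suppose that each $y\in Y$ has a set $T_y$ with $y\in R(Z\cup T_y)$. Then some $J\subseteq Y$ with $|J|\le m$ satisfies
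$$Y\subseteq R\Big(Z\cup\bigcup_{y\in J}T_y\Big).$$

In words, if each applicant in $Y$ can be pushed out by some group of newcomers, then $m$ of those groups together push out all of $Y$. Hence at most $mk$ admits of a pool are at risk from $k$ arrivals. Taking $Y=V(Z)$ and singletons $T_y$ shows that variability is exactly the least $m$ for which the conclusion always holds.

### 4.2 Main Theoretical Results

We now ask how large a model must be to improve on the hidden queue.

**Theorem 2 (Cost of Further Admits).** Let $2\le m\le q$.

1. For each integer $0\le a<q$, a class of at most $(N+1)^aN\log_2N$ bits recovers $a+\lceil (q-a)/m\rceil$ admits on $\mathcal S(q,m)$.
2. Let $r$ be an integer with $q/m<r<q$, let $0<\varepsilon<1$, and put
$$\alpha=\frac{mr-q}{m-1},\qquad N_0=\frac{72m^2q^4}{\varepsilon^2},\qquad b^*=\frac{\varepsilon^2}{16}\Big(\frac N{N_0}\Big)^{\alpha}.$$
If $N\ge N_0$, there are pools $X_1,\dots,X_M$, each larger than $q$, with the following property. For every class $\mathcal F$ of at most $b^*$ bits, there is a $\mathcal C\in\mathcal S(q,m)$ such that each $f\in\mathcal F$ has at most $r$ hits on at least $(1-\varepsilon)M$ of these pools.

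The two parts have the same threshold, since $a+(q-a)/m>r$ exactly when $a>\alpha$. Together they determine the value of a given model size to within two seats.

**Corollary 1.** Fix $2\le m\le q$ and a real number $1<\beta\le q$, and let
$$s^*=\frac qm+\Big(1-\frac1m\Big)\beta .$$
For all sufficiently large $N$, the largest number $s$ of admits that a class of at most $N^\beta$ bits recovers on $\mathcal S(q,m)$ satisfies $s^*-2<s\le s^*+1$.

The lower bound is already exponential on a universe of size polynomial in $q$. If $N\ge2N_0$ and $r\ge(1/m+\gamma)q$, then $b^*\ge\varepsilon^22^{\gamma q}/16$.

Dong, Garg, and Dean bound variability for two families. One is compositions of queues. The other is *linear assignment rules*, which admit the applicants in a maximum-weight matching to the $q$ seats, assuming no ties. These bounds have no converse, even an approximate one.

**Corollary 2.** Fix $q\ge4$ and $0<\varepsilon<1$. For all sufficiently large $N$, there are a $\mathcal C\in\mathcal S(q,2)$ and a family of pools, each larger than $q$, with the following property. Every $q$-seat sequential composition of any number of queues, and every $q$-seat linear assignment rule, shares at most $\lceil q/2\rceil+1$ admits with $\mathcal C$ on at least a $1-\varepsilon$ fraction of the family.

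The bounds on model size also give bounds on the data needed for training.

**Proposition 1 (Learning).**

1. Let $b$ and $s$ be the size bound and the number of admits in Theorem 2(1). Let $\mathcal C\in\mathcal S(q,m)$, and draw pools independently from any distribution. From $\lceil(b+\ln(1/\eta))/\varepsilon\rceil$ labeled pools one can learn, with probability at least $1-\eta$, a predictor with $\min\{s,|X|\}$ hits on all but an $\varepsilon$ fraction of that distribution. For $a=0$, this takes time polynomial in $N$ and the sample size.
2. In the setting of Theorem 2(2), let a randomized learner query $\mathcal C$ on at most $b^*/(q\log_2(N+1))$ adaptively chosen pools and then output a predictor. For some $\mathcal C\in\mathcal S(q,m)$, the probability that this predictor exceeds $r$ hits on more than $\varepsilon M$ of the pools is at most $(2/e)^{b^*}$.

### 4.3 Beyond 1-Instability

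One might expect the guarantee to weaken gradually as instability grows. Instead, it disappears at instability two.

**Theorem 3.** Fix $q\ge1$ and $0<\varepsilon<1$. There is a constant $c$ such that, for all sufficiently large $N$, some family of pools larger than $q$ has the following property. For every class $\mathcal F$ of at most $2^N/N^c$ bits, there is a $q$-acceptant, 2-unstable function of variability one for which each $f\in\mathcal F$ has no hits on at least a $1-\varepsilon$ fraction of the family.

For comparison, listing the admits of every pool takes at most $q2^N\log_2(N+1)$ bits.

## 5 Application: NYC High School Admissions

The New York City program types analyzed by Dong, Garg, and Dean are 1-unstable, with variabilities 1, 2, 3, and 6. They are compositions of queues and so have short exact descriptions. Our lower bounds do not say that these particular programs are hard to learn. They say that the short descriptions come from the queue structure and cannot be deduced from instability and variability.

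Suppose, for example, that a 100-seat program is known only to be 1-unstable and 2-variable, like a Screened program with reserved seats. Then some ranking identifies 50 admits in every pool that fills the program. As $N$ grows, guaranteeing 61 admits requires $\Omega(N^{20})$ bits, and $O(N^{22}\log N)$ bits suffice.

## 6 Conclusion

For substitutable processes that fill their seats, variability $m$ guarantees that one ranking predicts a $1/m$ share of the admitted class, whatever the pool. In the worst case, each further admit costs on average a factor of about $N^{m/(m-1)}$ in model size.

Two questions remain. The exponents in Theorem 2 differ by up to two. In addition, the processes in Theorem 3 let rejected applicants influence decisions. We do not know what can be guaranteed for processes with small instability above one in which rejected applicants have no influence.

## References

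Balcan, M.-F.; and Harvey, N. J. A. 2018. Submodular functions: Learnability, structure, and optimization. *SIAM Journal on Computing*, 47(3). arXiv:1008.2159.

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1987. Occam's razor. *Information Processing Letters*, 24(6).

Brown, W. G.; Erdős, P.; and Sós, V. T. 1973. Some extremal problems on r-graphs. In *New Directions in the Theory of Graphs*, 53–63.

Chambers, C. P.; and Yenmez, M. B. 2018. A simple characterization of responsive choice. *Games and Economic Behavior*, 111.

Doğan, B.; Doğan, S.; and Yıldız, K. 2021. On capacity-filling and substitutable choice rules. *Mathematics of Operations Research*, 46(3): 856–868.

Dong, E.; Garg, N.; and Dean, S. 2026. Capacity constraints make admissions processes less predictable. arXiv:2601.11513.

Echenique, F. 2007. Counting combinatorial choice rules. *Games and Economic Behavior*, 58(2).

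Faenza, Y.; and Zhang, X. 2020. Affinely representable lattices, stable matchings, and choice functions. arXiv:2011.06763.

Kalai, G. 2003. Learnability and rationality of choice. *Journal of Economic Theory*, 113(1).

Kominers, S. D.; and Sönmez, T. 2016. Matching with slot-specific priorities: Theory. *Theoretical Economics*, 11(2).

Kuhn, H. W. 1960. Some combinatorial lemmas in topology. *IBM Journal of Research and Development*, 4(5).

Shangguan, C.; and Tamo, I. 2020. Sparse hypergraphs with applications to coding theory. *SIAM Journal on Discrete Mathematics*, 34(3). arXiv:1902.05903.

Yokoi, Y. 2019. Matroidal choice functions. *SIAM Journal on Discrete Mathematics*, 33(3): 1712–1724.

## A Extended Theoretical Characterization and Proofs

We prove Theorem 1 in §A.1–§A.3. We construct the hard processes in §A.4 and derive the results of §4.2 in §A.5 and §A.6. Theorem 3 is proved in §A.7.

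### A.1 A Grid Lemma

Let $e_i$ denote the $i$th unit vector.

**Lemma A.1.** Let $n,K\ge1$, and let $G:\{0,\dots,K\}^n\to2^{[n]}$ satisfy:

- (i) $G(t)\subseteq G(t+e_i)$ and $|G(t+e_i)\setminus G(t)|\le1$ whenever $t_i<K$;
- (ii) $i\notin G(t)$ if $t_i=0$, and $i\in G(t)$ if $t_i=K$.

Then there are $t\in\{0,\dots,K-1\}^n$ and a permutation $\pi$ of $[n]$ such that $G(t)=\emptyset$ and $G(t+e_i)=\{\pi(i)\}$ for all $i$.

*Intuition*: Sperner's argument finds an odd number of paths that collect $1,\dots,n$ in order. Swapping steps shows that, from some starting point, they can be collected in every order.

*Proof.* **Step 1 (Kuhn's parity argument).** Label $t$ by the largest $\ell(t)\in\{0,\dots,n\}$ with $[\ell(t)]\subseteq G(t)$. By (ii), $t_i=0$ implies $\ell(t)\le i-1$, and $t_i=K$ implies $\ell(t)\ne i-1$.

Let $Q_d$ be the face of $[0,K]^n$ on which all coordinates after the $d$th vanish. Its labels are at most $d$. Triangulate it in the standard way: the $d$-simplices are the chains $t^0,\dots,t^d$ that add each of $e_1,\dots,e_d$ once. Let $c_d$ count those with label set $\{0,\dots,d\}$, so that $c_0=1$.

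A $d$-simplex has an odd number of facets labeled $\{0,\dots,d-1\}$ exactly when it is counted by $c_d$. Interior facets lie in two simplices. A boundary facet with these labels cannot lie in $t_i=K$, where label $i-1$ is absent. It cannot lie in $t_i=0$ with $i<d$, where label $d-1$ is absent. So it lies in $Q_{d-1}$. Hence $c_d\equiv c_{d-1}\pmod 2$, and $c_n$ is odd.

**Step 2.** For a permutation $\sigma$, say that a chain $t^0,\dots,t^n$ has *type* $\sigma$ if $G(t^j)=\{\sigma(1),\dots,\sigma(j)\}$ for $0\le j\le n$.

Labels are nondecreasing along a chain. A chain counted by $c_n$ therefore has $\ell(t^j)=j$, so $j\in G(t^j)\setminus G(t^{j-1})$ for each $j\ge 1$. By (i), it has the identity type. Conversely, every chain of identity type is counted by $c_n$. Hence some point $t$ starts an odd number of chains of identity type. Let $p(\sigma)$ count the chains of type $\sigma$ that start at this $t$.

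**Step 3.** Let $\sigma'$ be $\sigma$ with positions $j$ and $j+1$ exchanged. Take a chain of either type and exchange its $j$th and $(j+1)$th steps. Only $t^j$ moves. By (i), the new value of $G$ there is $G(t^{j-1})$ together with exactly one of $\sigma(j)$ and $\sigma(j+1)$. So the new chain again has type $\sigma$ or $\sigma'$.

This exchange is an involution without fixed points, so $p(\sigma)+p(\sigma')$ is even. Adjacent exchanges generate all permutations, so every $p(\sigma)$ is odd. In particular, $G(t)=\emptyset$, and each of the $n$ singletons occurs among the $n$ sets $G(t+e_i)$. ∎

### A.2 Proof of Lemma 1

The case $Y=\emptyset$ is trivial, so identify $Y$ with $[n]$. List each $T_i$ in some order, and put $K=1+\max_i|T_i|$. For $t\in\{0,\dots,K\}^n$, let $Z(t)$ consist of $Z$ and, for each $i$, the first $\max\{t_i-1,0\}$ members of $T_i$ (all of them if there are fewer). Define
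$$G(t)=\{i\in[n]: t_i\ge1\text{ and } i\in R(Z(t))\}.$$

Raising $t_i$ from 0 to 1 leaves the pool unchanged and can add only $i$ to $G$. Any other step adds at most one applicant, and so at most one rejection. Thus (i) holds. Condition (ii) holds because $t_i=K$ implies $Z\cup T_i\subseteq Z(t)$.

Take $t$ and $\pi$ from Lemma A.1, and let $J=\{i:t_i\ge1\}$.

If $i\notin J$, the step $e_i$ can add only $i$. Hence $\pi(i)=i$ and $i\in R(Z(t))$. It follows that $\pi$ permutes $J$.

If $i\in J$, then $\pi(i)\in J\subseteq Z$ and $\pi(i)\notin G(t)$, so $\pi(i)$ is admitted from $Z(t)$. It is rejected from $Z(t+e_i)$, which has at most one more applicant. Thus $J\subseteq V(Z(t))$, and $|J|\le m$.

Every member of $Y$ is rejected from $Z(t)$ or from some $Z(t+e_i)$ with $i\in J$. All of these pools lie in $Z\cup\bigcup_{i\in J}T_i$, so substitutability completes the proof. ∎

### A.3 Proof of Theorem 1

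We prove a version that conditions on some applicants being present.

**Lemma A.2.** Let $\mathcal C\in\mathcal S(q,m)$, let $E\subseteq\mathcal X$ have size $a<q$, and put $k=\lceil(q-a)/m\rceil$. There is a total order $\succ_E$ on $\mathcal X\setminus E$ such that, for every pool $X\supseteq E$, the top $k$ of $X\setminus E$ are in $\mathcal C(X)$.

*Intuition*: If every applicant could be pushed out by a small group, then $m$ small groups would push out everyone and leave seats empty.

*Proof.* For nonempty $Y\subseteq\mathcal X\setminus E$, call $y\in Y$ *safe in $Y$* if $y\in\mathcal C(E\cup Y\cup T)$ whenever $|T|\le k-1$.

Suppose that no member of $Y$ is safe. Lemma 1 with $Z=E\cup Y$ gives a set $T$ with $|T|\le m(k-1)<q-a$ and $Y\subseteq R(E\cup Y\cup T)$. The admits of that pool lie in $E\cup T$, so there are fewer than $q$ of them, although someone is rejected. This contradicts $q$-acceptance.

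Now build $\succ_E$ from the top. At each step, place next an applicant who is safe in the set of applicants not yet placed. Let $y$ be in the top $k$ of $X\setminus E$, and let $Y$ consist of $y$ and everyone below $y$ in the order. Then $T=X\setminus(E\cup Y)$ has at most $k-1$ members, so $y\in\mathcal C(E\cup Y\cup T)$. That pool contains $X$, so $y\in\mathcal C(X)$. ∎

Taking $E=\emptyset$ proves the first part of Theorem 1.

For the second part, split $\mathcal X$ into $m$ types with at least $2q$ members each. Let $\mathcal C$ compose $m$ queues, where queue $j$ ranks type $j$ first. Choose capacities that sum to $q$ and are each at most $\lceil q/m\rceil$.

Given any ranking, scan it from the top until some type $j$ has appeared $q$ times. Every other type has at least $q$ members further down. Form a pool from these $q$ members of type $j$ and $q$ lower-ranked members of each other type. The ranking model names only type $j$. Each queue fills with its own type, so at most $\lceil q/m\rceil$ of the named applicants are admitted. ∎

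### A.4 Processes with Overlapping Quotas

Use the parameters of Theorem 2(2), and set
$$L=\lceil2q^2/\varepsilon\rceil,\qquad h=L-q,\qquad\theta=8m^2L^2/N.$$
Then $\theta\le N_0/N\le1$, $\ 0<\alpha<r$, and $r-\alpha=(q-r)/(m-1)$.

**Lemma A.3 (Sparse Pools).** There are $M\ge\theta^{-\alpha}/8$ pools $X_1,\dots,X_M$ of size $L$ with the following property. Whenever $J\subseteq[M]$, $1\le|J|\le2m$, and $S_j\subseteq X_j$ for $j\in J$,
$$\Big|\bigcup_{j\in J}S_j\Big|\ge\sum_{j\in J}|S_j|-\alpha(|J|-1),\tag{1}$$
and the inequality is strict if $|J|\ge2$.

*Proof.* The overlap $\sum|S_j|-|\bigcup S_j|$ cannot increase when the sets shrink. So it suffices to treat $S_j=X_j$ and $|J|\ge2$.

Draw $n=\lfloor\theta^{-\alpha}\rfloor$ independent uniform $L$-subsets. Fix $J$ of size $s$, where $2\le s\le2m$, and reveal the $sL$ elements of its sets one at a time. Each repeats an earlier element with conditional probability at most $sL/(N-L)\le2sL/N$. A violation needs at least $\nu=\lceil\alpha(s-1)\rceil$ repeats, which has probability at most
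$$(sL)^\nu(2sL/N)^\nu\le\theta^{\alpha(s-1)}.$$
The expected number of violating sets $J$ is at most $\sum_{s\ge2}n^s\theta^{\alpha(s-1)}/s!\le(e-2)n$. Take an outcome with no more than this many, and delete one index from each. At least $(3-e)n\ge\theta^{-\alpha}/8$ pools remain. ∎

**The matroid.** Choose arbitrary sets $W_i\subseteq X_i$ of size $q-r$. Put $H_i=X_i\setminus W_i$, so that $|H_i|=h+r$. The process will treat $H_i$ as a group with a soft quota of $r$ seats. With $H(J)=\bigcup_{j\in J}H_j$, define
$$w(X,J)=|X\cup H(J)|-h|J|,\qquad\rho(X)=\min\Big\{q,\ \min_{|J|<m}w(X,J)\Big\}.$$
This is a Balcan–Harvey matroid, written through its rank function. We verify the properties we need.

Since $H(J\cap J')\subseteq H(J)\cap H(J')$, we have
$$w(X,J)+w(X',J')\ge w(X\cup X',J\cup J')+w(X\cap X',J\cap J').\tag{2}$$
For $1\le|J|\le2m$, inequality (1) gives $w(X,J)\ge r+(|J|-1)\frac{q-r}{m-1}$, strictly if $|J|\ge2$. These values are positive, and
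$$w(X,J)>q\quad\text{whenever } m\le|J|\le2m.\tag{3}$$

Thus $\rho(\emptyset)=0$. From the definition, adding an applicant raises $\rho$ by 0 or 1.

The function $\rho$ is also submodular, meaning that $\rho(X)+\rho(X')\ge\rho(X\cup X')+\rho(X\cap X')$. If $\rho(X)$ or $\rho(X')$ equals $q$, this follows from monotonicity. Otherwise, apply (2) to minimizers $J$ and $J'$, and use (3) if $|J\cup J'|\ge m$.

**The process.** Fix any merit order $\succ$, and let $X_{\succ y}$ be the members of $X$ above $y$. Call $y\in X$ *essential* if $\rho(X_{\succ y}+y)>\rho(X_{\succ y})$, and *redundant* otherwise. Exactly $\rho(X)\le q$ members are essential. The process $\mathcal C_W$ admits them all and fills any remaining seats with the highest redundant members.

**Lemma A.4.** $\mathcal C_W$ is $q$-acceptant and substitutable, and $W_i\subseteq\mathcal C_W(X_i)$ for every $i$.

*Proof.* Acceptance holds by construction. Let $X\subseteq X'$ and $y\in R(X)$. Then $y$ is redundant in $X$, and at least $q-\rho(X)$ redundant members of $X$ lie above it. By submodularity, $y$ and these members are also redundant in $X'$. Since $q-\rho(X')\le q-\rho(X)$, we get $y\in R(X')$.

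Next, let $|J|<m$ and $J'=J\setminus\{i\}$. Applying (1) to $X_i$ and the sets $H_j$ with $j\in J'$ gives
$$|X_i\cup H(J)|\ge L+(h+r-\alpha)|J'|\ge L+h|J'|.$$
Hence $w(X_i,J)\ge L-h=q$, and so $\rho(X_i)=q$. For $y\in W_i$, we have $\rho(X_i-y)\le w(X_i-y,\{i\})=q-1$. By submodularity, $y$ is essential in $X_i$. ∎

**Lemma A.5.** $\mathcal C_W$ has variability at most $m$.

*Intuition*: There are many quotas, but at most $m-1$ can bind on one admitted class. A displaced applicant is either the lowest admit overall or the lowest admit under a binding quota.

*Proof.* If $|X|<q$, then $V(X)$ is empty. Otherwise let $B=\mathcal C_W(X)$, so that $|B|=q$. Let $y\in V(X)$ be displaced by an arrival $x$, and put $Z=B+x$. Substitutability and acceptance give $\mathcal C_W(X+x)=Z-y$, and then $\mathcal C_W(Z)=Z-y$. So $y$ is the lowest redundant member of $Z$.

Suppose that $y$ is not the lowest member of $B$. Then $P=Z_{\succ y}$ has at most $q-1$ members, so $\rho(P+y)=\rho(P)<q$. Choose an inclusion-minimal $J_y$ with $|J_y|<m$ and $w(P+y,J_y)=\rho(P+y)$.

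**Claim 1: $y$ is the lowest member of $B\cap H_j$ for some $j\in J_y$.** If $y\notin H(J_y)$, then $\rho(P)\le w(P,J_y)=\rho(P+y)-1$, which is false. So $y\in H_j$ for some $j\in J_y$. If some $z\in B\cap H_j$ were below $y$, then
$$\rho(P+y+z)\le w(P+y+z,J_y)=\rho(P+y).$$
Since $P+y\subseteq Z_{\succ z}$, submodularity would make $z$ redundant in $Z$. But $y$ is the lowest redundant member.

**Claim 2: $w(B,J_y)\le w(B,J')$ for all $J'\subseteq J_y$.** For $J'\subsetneq J_y$, consider
$$\Delta(S)=w(S,J_y)-w(S,J')=|H(J_y)\setminus(S\cup H(J'))|-h|J_y\setminus J'|.$$
Minimality gives $\Delta(P+y)\le-1$. Deleting one member of $S$ raises $\Delta$ by at most one, and adding members cannot raise it. Since $(P+y)-x\subseteq B$, we get $\Delta(B)\le0$.

We now take the union of the sets $J_y$, one at a time, over all such $y\in V(X)$. We maintain that the current union $I$ satisfies $|I|<m$ and $w(B,I)\le q$. This holds for $I=\emptyset$. By (2) and Claim 2,
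$$w(B,I\cup J_y)\le w(B,I)+w(B,J_y)-w(B,I\cap J_y)\le q.$$
Since $|I\cup J_y|\le2m-2$, inequality (3) forces $|I\cup J_y|<m$.

The final union $I$ therefore has at most $m-1$ members. By Claim 1, each member of $V(X)$ is the lowest member of $B$ or of some $B\cap H_j$ with $j\in I$. Hence $|V(X)|\le m$. ∎

### A.5 Proof of Theorem 2

**Part 1.** A predictor in the class stores one total order $\succ_E$ for each set $E$ with $|E|\le a$. There are at most $(N+1)^a$ such sets, and each order takes at most $N\log_2N$ bits.

On a pool $X$, start with $E=\emptyset$. Repeat $a$ times: add to $E$ the top member of $X\setminus E$ under $\succ_E$, stopping early if none is left. Output $E$ together with the top $\lceil(q-a)/m\rceil$ of $X\setminus E$ under $\succ_E$.

Every such predictor names exactly $\min\{s,|X|\}$ applicants, where $s=a+\lceil(q-a)/m\rceil\le q$. With the orders of Lemma A.2, every named applicant is admitted.

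**Part 2.** Take the pools of Lemma A.3, and choose the sets $W_i$ independently and uniformly. By Lemmas A.4 and A.5, every outcome gives $\mathcal C_W\in\mathcal S(q,m)$. Exactly $r$ admits of $X_i$ lie outside $W_i$. So a predictor $f$ can exceed $r$ hits on $X_i$ only if $f(X_i)$ meets $W_i$.

For fixed $f$, these $M$ events are independent, and each has probability at most $q(q-r)/L\le\varepsilon/2$. By Hoeffding's inequality, more than $\varepsilon M$ of them occur with probability at most $e^{-\varepsilon^2M/2}\le e^{-b^*}$. A union bound over $\mathcal F$ gives
$$\Pr\big[\text{some } f\in\mathcal F\text{ exceeds } r\text{ hits on more than }\varepsilon M\text{ pools}\big]\le(2/e)^{b^*}<1.\tag{4}$$
Any outcome outside this event gives the required process. ∎

### A.6 Proofs of the Corollaries and Proposition 1

**Corollary 1.** Take $a=\lceil\beta\rceil-2$ in Theorem 2(1). Then $0\le a<q$ and $a+1<\beta$, so the class has at most $N^\beta$ bits for large $N$. It recovers at least $q/m+(1-1/m)a>s^*-2$ admits.

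For the other direction, put $r=\lfloor s^*\rfloor+1>q/m$. If $r\ge q$, then $s\le q\le s^*+1$. Otherwise $\alpha>\beta$. With $\varepsilon=1/2$ we have $b^*\ge N^\beta$ for large $N$, and Theorem 2(2) gives $s\le r$. ∎

**Corollary 2.** Splitting each queue into single seats shows that there are at most $(N!)^q$ sequential compositions.

A linear assignment rule is determined by the comparisons between the weights of at most $(N+1)^q$ partial matchings. A small perturbation makes all these comparisons strict without changing the rule. The rule is then determined by a region in an arrangement of at most $(N+1)^{2q}$ hyperplanes in $\mathbb R^{qN}$. There are at most $((N+1)^{2q}+1)^{qN}$ regions.

The two families together thus form a class of $O(q^2N\log N)$ bits. Apply Theorem 2(2) with $m=2$ and $r=\lceil q/2\rceil+1<q$. Here $\alpha\ge2$, so $b^*$ exceeds the size of the class for large $N$. ∎

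**Proposition 1.** The first part is the standard Occam argument (Blumer et al. 1987). Output any predictor from §A.5 that names only admits on the sample. One exists by Lemma A.2. A predictor that names a rejected applicant with probability above $\varepsilon$ survives $n$ samples with probability at most $e^{-\varepsilon n}$. For the stated sample size, $2^be^{-\varepsilon n}\le\eta$.

For $a=0$, build the order from the top. If $Y$ is the set not yet placed, place next any $y\in Y$ that is admitted in every sample pool $X\ni y$ with $|X\setminus Y|<\lceil q/m\rceil$. A safe member of $Y$ qualifies, so the procedure never gets stuck. It takes polynomial time, and the resulting predictor names only admits on the sample.

For the second part, fix the learner's random choices. Each query has at most $(N+1)^q$ possible answers, so the learner has at most $2^{b^*}$ possible outputs. Inequality (4) applies to this class. Averaging over the learner's random choices shows that some $W$ satisfies the stated bound. ∎

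### A.7 Proof of Theorem 3

*Intuition*: Every pool is decided by a single queue, but low-ranked applicants alter that queue, one adjacent swap at a time.

**The process.** Let $L=\lceil2q^2/\varepsilon\rceil$ and $D=qL$. Split $\mathcal X$ into a set $U$ of size $L$ and its complement $\Sigma$. Take a maximal family $S_1,\dots,S_M\subseteq\Sigma$ with pairwise Hamming distances greater than $2D$. By maximality, the balls of radius $2D$ around these sets cover $2^\Sigma$, so
$$M\ge2^{N-L}/(N+1)^{2D}.$$

Fix an order $\tau_0$ on $U$, and choose $q$-subsets $W_1,\dots,W_M$ of $U$. For each $i$, choose orders $\tau_{i,0},\dots,\tau_{i,D}$ on $U$ such that $\tau_{i,0}=\tau_0$, the order $\tau_{i,D}$ has $W_i$ on top, and consecutive orders differ by at most one adjacent swap. This is possible because each member of $W_i$ needs to move up fewer than $L$ places.

If $S\subseteq\Sigma$ is at distance $d\le D$ from some $S_i$, then $i$ is unique, and we put $\tau(S)=\tau_{i,D-d}$. Otherwise put $\tau(S)=\tau_0$. Changing $S$ by one applicant changes $\tau(S)$ by at most one adjacent swap.

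For a pool $X$, let $\succ_X$ rank $U$ first, according to $\tau(X\cap\Sigma)$, and then $\Sigma$ in a fixed order. Let $\mathcal C(X)$ be the top $q$ of $X$ under $\succ_X$. This function is $q$-acceptant.

**Instability and variability.** Let $u$ and $v$ be the $q$th and $(q+1)$th members of $X$ under $\succ_X$, where these exist. Let $X'$ differ from $X$ by one applicant $x$. There are two cases.

- If $x\in U$ or $|X\cap U|\le q$, then $\mathcal C(X')$ is the top $q$ of $X'$ under the old order $\succ_X$. Among the other applicants, an arrival can only displace $u$, and a departure can only admit $v$.
- If $x\in\Sigma$ and $|X\cap U|>q$, then only the swap can matter. So $\mathcal C(X')$ is either $\mathcal C(X)$ or $\mathcal C(X)-u+v$.

Hence $\mathcal C$ is 2-unstable, $V(X)\subseteq\{u\}$, and $A(X)\subseteq\{v\}$. A pool of size $q+1$ has a nonempty waitlisted set, so the variability is exactly one.

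**Prediction.** On the pool $X_i=U\cup S_i$, we have $\mathcal C(X_i)=W_i$. Choose the sets $W_i$ independently and uniformly. A fixed predictor has a hit on $X_i$ with probability at most $q^2/L\le\varepsilon/2$, independently across $i$. Hoeffding's inequality and a union bound, as in (4), give the conclusion for every class of at most $\varepsilon^2M/2$ bits. With $c=2D+1$, this is at least $2^N/N^c$ for large $N$. ∎
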